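\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\def\Reg{\mathcal{R}}
\def\Adv{\mathcal{A}}
\def\Q{\mathcal{Q}}
\def\B{\mathcal{B}}
\def\Fe{\mathcal{F}_{\epsilon}}
\def\Fc{\mathcal{F}_{\mathrm{cvx}}}
\def\ba{\boldsymbol{a}}
\def\be{\boldsymbol{e}}
\def\bg{\boldsymbol{g}}
\def\bp{\boldsymbol{p}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
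\def\X{\boldsymbol{X}}
\def\0{\boldsymbol{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Condition-Number Threshold of Box-Safe Filtering in\\ Distributed Optimization Despite Byzantine Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine-resilient distributed optimization algorithms typically filter the states received from neighbors and then take a gradient step. For multi-dimensional functions, the standard guarantees of consensus in a bounded region require network robustness linear in the dimension $d$. We determine how much of this requirement is unavoidable for \emph{safe} filters, which never let $F$ neighbors pull an agent out of a translate of some fixed bounded set with nonempty interior. When that set is a cube, as for min-max, trimmed-mean and convex-hull filters, we call the filter \emph{box-safe}. To each $(2F+1)$-robust network with an $F$-local set of adversaries we assign a packing number $\Lambda$. For smooth strongly convex functions with condition number $\kappa$, let $\epsilon=(\kappa-1)/(\kappa+1)$. We give a box-safe filter, with cost linear in $d$ and no knowledge of the topology, that achieves asymptotic consensus in a bounded region containing the minimizer whenever $\epsilon^2\Lambda<1$. If $\epsilon^2\Lambda\ge1$, there are quadratic functions on which every box-safe filter fails from every initial state, whatever memory it uses. No other safe filter improves the threshold by more than an absolute constant factor. Consequently, for fixed $\kappa>1$, the robustness that safe filters need on networks of at most $N\ge F^2$ agents is $\Theta(F\min\{d,\log N\})$.
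\end{abstract}

\section{Introduction}

In distributed optimization, networked agents seek a common minimizer of the average of their local functions by alternating between averaging and local gradient steps \cite{NO}. One Byzantine agent can steer such an iteration anywhere. The usual defense is to filter the received states before averaging them. Exact optimization is then impossible in general. For scalar variables, however, a filter that trims extreme values yields consensus between the smallest and largest local minimizers \cite{SV,SG}. With at most $F$ adversaries in each neighborhood, this holds on every $(2F+1)$-robust network \cite{SG}.

For variables in $\R^d$, Kuwaranancharoen, Xin and Sundaram \cite{KXS} introduced an auxiliary point and a filter that discards the states farthest from it. This keeps the states in a bounded region on $(2F+1)$-robust networks. To obtain consensus as well, they add a min-max filter and require $((2d+1)F+1)$-robustness. Filters based on convex hulls also use robustness linear in $d$ \cite{YLMW,KS}. Coordinate-wise trimming does not, but its analyses assume i.i.d.\ data \cite{FYB} or a condition number that tends to one as $d$ grows \cite{KS}. The paper \cite{KXS} closes by asking for a weaker network condition that retains consensus.

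Other lines of work avoid the dependence on $d$ under different hypotheses, such as a spectral condition on the network of regular agents \cite{GDH}, or ball validity in the classical approximate agreement problem \cite{MS}. On the negative side, particular aggregation rules can fail without any attacker \cite{KHJ,WCL}. In the server-based setting, heterogeneity lowers the breakdown point \cite{AGGPR}, and non-affine aggregation destroys the monotonicity of gradients \cite{BLGB}. These results do not identify the best filter for a given network, or say what it can tolerate.

In this paper we answer both questions for box-safe filters, with tolerance measured by the condition number, and we answer them up to a constant factor for all safe filters (Definition~\ref{def:safe}). Our contributions are as follows.

First, we give a filter that moves an agent almost to the point of its trimmed neighborhood box that is closest to the auxiliary point. On every $(2F+1)$-robust network, it yields consensus in a ball containing the minimizer whenever $\epsilon^2\Lambda<1$ (Theorem~\ref{thm:conv}). Here $\epsilon=(\kappa-1)/(\kappa+1)$, and $\Lambda$ is a fractional packing number of the sets of agents that can isolate themselves by ignoring $F$ regular neighbors each.

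Second, we show that this condition is exact on \emph{each} network (Theorem~\ref{thm:converse}). If $\epsilon^2\Lambda\ge1$, no box-safe filter achieves both consensus and boundedness on certain quadratics. The filter may use auxiliary states, randomness and full knowledge of the problem, and the set of adversaries may be empty. If $\epsilon^2\Lambda\ge120$, the same holds for every safe filter, even one whose safe set is not convex.

Third, we evaluate $\Lambda$ on robust graphs (Corollary~\ref{cor:main}). For smooth strongly convex functions, robustness $(2+\frac{\kappa}{8}\log N)F$ suffices in every dimension, and for fixed $\kappa>1$ the order $F\min\{d,\log N\}$ is optimal among safe filters when $N\ge F^2$. For the general convex functions of \cite{KXS}, the exact requirement for safe filters on networks of arbitrary size is $(\lceil d/2\rceil+1)F+1$.

Section~\ref{sec:notation} formulates the problem and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:results} contains the results, which we discuss in Section~\ref{sec:disc} before concluding in Section~\ref{sec:concl}. The longer proofs are in the appendices.

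\section{Mathematical Notation and Problem Formulation}\label{sec:notation}

\subsection{Linear Algebra}
We write $x^{(\ell)}$ for the $\ell$-th component of $\x\in\R^d$, $\|\cdot\|$ for the Euclidean norm, and $\B(\x,\rho)$ for the closed ball with center $\x$ and radius $\rho$. Logarithms are natural.

\subsection{Graph Theory}
The network is a directed graph $\G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes, and $\mathcal N_i^{\rm in}$ is the set of in-neighbors of $v_i$. Following \cite{LZKS}, a set of nodes is \emph{$r$-reachable} if one of its members has at least $r$ in-neighbors outside it. The graph is \emph{$r$-robust} if, of any two disjoint nonempty sets, at least one is $r$-reachable. For $r\ge2$, this forces all in-degrees to be at least $r$.

\subsection{Adversarial Behavior}
The nodes are divided into a set $\Adv$ of Byzantine agents and a nonempty set $\Reg$ of regular agents. Byzantine agents know all states and may send arbitrary, different messages to different neighbors. Given an integer $F\ge1$, the set $\Adv$ is \emph{$F$-local} if each regular agent has at most $F$ in-neighbors in $\Adv$.

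\begin{definition}[Closed set]
A nonempty set $\Q\subseteq\Reg$ is \emph{closed} if each of its members has at most $F$ in-neighbors in $\Reg\setminus\Q$.
\end{definition}

Such sets underlie the classical conditions for scalar consensus \cite{VTL,LZKS}. The following quantity measures how nearly disjoint $d$ of them can be.

\begin{definition}[Packing number]\label{def:pack}
The \emph{packing number} $\Lambda=\Lambda(\G,\Adv,F,d)$ is the maximum of $\lambda_1+\dots+\lambda_d$ over closed sets $\Q_1,\dots,\Q_d$ (not necessarily distinct) and weights $\lambda_\ell\ge0$ such that
\begin{equation}\label{eq:pack}
\sum_{\ell:\,v_i\in\Q_\ell}\lambda_\ell\le1\qquad\text{for all }v_i\in\Reg .
\end{equation}
\end{definition}

Since $\Reg$ is closed, $1\le\Lambda\le d$. Moreover, $\Lambda=1$ if and only if any $d$ closed sets have a common node. Indeed, a common node bounds the total weight by one, while $d$ sets without a common node admit the weights $1/(d-1)$.

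\subsection{Problem Formulation}
Each $v_i\in\Reg$ holds a convex function $f_i:\R^d\to\R$. Let $\x^*$ be any minimizer of $\sum_{v_i\in\Reg}f_i$. At time $k$, agent $v_i$ sends its state $\x_i[k]$, possibly with other information, to its out-neighbors. A \emph{filter} then produces a point $\z_i[k]$, and the agent sets
\begin{equation}\label{eq:dyn}
\x_i[k+1]=\z_i[k]-\eta[k]\,\bg_i[k],\qquad \bg_i[k]\in\partial f_i(\z_i[k]).
\end{equation}
An execution is \emph{successful} if the regular states are bounded and $\|\x_i[k]-\x_j[k]\|\to0$ for all $v_i,v_j\in\Reg$.

\begin{definition}[Safe filter]\label{def:safe}
A filter \emph{preserves} $H\subseteq\R^d$ if, for all $v_i\in\Reg$ and all $k$, every translate of $H$ that contains $\x_i[k]$ and all but at most $F$ of the states received by $v_i$ at time $k$ also contains $\z_i[k]$. The filter is \emph{safe} if it preserves some bounded set with nonempty interior. It is \emph{box-safe} if it preserves $[-1,1]^d$.
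\end{definition}

Nothing else is assumed about how $\z_i[k]$ is computed. It may depend on the agent, the time, the history, additional messages, random choices, the graph and the functions.

\begin{remark}
Coordinate-wise trimmed means and medians that discard at least $F$ values at each end are box-safe. So are convex-hull filters such as that of \cite{YLMW}. Algorithm~1 of \cite{KXS} is box-safe too: if the agent's own state is in a box and at most $F$ received states are outside it, its min-max step removes all of those that survive the distance step.
\end{remark}

\section{A Resilient Distributed Optimization Algorithm}\label{sec:alg}

\subsection{Proposed Algorithm}
For each coordinate $\ell$, let $\underline b_i^{(\ell)}[k]$ be the minimum of $x_i^{(\ell)}[k]$ and the $(F+1)$-th smallest received value of that coordinate. Let $\overline b_i^{(\ell)}[k]$ be the maximum of $x_i^{(\ell)}[k]$ and the $(F+1)$-th largest received value. The \emph{trimmed box} of the states at $v_i$ is
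\[
\mathcal X_i[k]=\prod_{\ell=1}^d\big[\underline b_i^{(\ell)}[k],\ \overline b_i^{(\ell)}[k]\big].
\]
As in \cite{KXS}, each agent also maintains an auxiliary point $\y_i[k]$. The trimmed box $\mathcal Y_i[k]$ of the auxiliary points is defined in the same way.

\begin{algorithm}[h]
\caption{Anchored Box Filtering Dynamics (at each $v_i\in\Reg$)}\label{alg}
\begin{algorithmic}[1]
\State Set $\x_i[0]$ and $\y_i[0]$ to an approximate minimizer of $f_i$
\For{$k=0,1,2,\dots$}
\State Exchange states and auxiliary points, and form $\mathcal X_i[k]$ and $\mathcal Y_i[k]$
\State $\bp_i[k]\gets$ the point of $\mathcal X_i[k]$ closest to $\y_i[k]$
\State $\z_i[k]\gets(1-\gamma[k])\,\bp_i[k]+\gamma[k]\,\mathrm{center}(\mathcal X_i[k])$
\State $\x_i[k+1]\gets\z_i[k]-\eta[k]\,\bg_i[k]$
\State $\y_i[k+1]\gets\mathrm{center}(\mathcal Y_i[k])$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Line 4} clips each coordinate of the auxiliary point to an interval, so it uses all the freedom that the box allows to move toward that point. \textbf{Line 5} gives a small weight $\gamma[k]\in(0,1)$ to the center of the box, which produces consensus. \textbf{Line 7} is a coordinate-wise version of the fault-tolerant midpoint rule \cite{WL}. Since $\z_i[k]\in\mathcal X_i[k]$, the filter is box-safe. The analysis allows arbitrary initial values in \textbf{Line 1}.

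\subsection{Example of Algorithm~\ref{alg}}
Let $F=1$, and suppose that an agent with state $(4,2)$ and auxiliary point $(0,5)$ receives the states $(3,3)$, $(2,1)$ and $(9,-5)$. Its trimmed box is $[3,4]\times[1,2]$, and the point of this box closest to $(0,5)$ is $(3,2)$. With weight $\gamma=0.2$, the agent takes its gradient step from $(3.1,1.9)$.

\section{Assumptions and Main Results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}\label{as:net}
The graph $\G$ is $(2F+1)$-robust and $\Adv$ is $F$-local.
\end{assumption}

\begin{assumption}\label{as:step}
Algorithm~\ref{alg} uses $\eta[k]=c_1/(k+c_2)$ with $c_1,c_2>0$, and $\gamma[k]=1/\log(k+3)$.
\end{assumption}

We consider two classes of regular functions.
\begin{itemize}
\item In the class $\Fe$, where $0\le\epsilon<1$, all $f_i$ are $\mu$-strongly convex with $L$-Lipschitz gradients, for common constants with $L/\mu=\kappa:=(1+\epsilon)/(1-\epsilon)$. The minimizer of $f_i$ is denoted by $\x_i^*$.
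\item In the class $\Fc$, which is the class of \cite{KXS}, all $f_i$ are convex, have uniformly bounded subgradients, and have nonempty bounded sets of minimizers.
\end{itemize}

\subsection{Analysis of Closed Sets}

For $r\ge2F+1$, define
\begin{equation}\label{eq:t}
t=t(r):=2\big(\lceil r/F\rceil-2\big)\ge2 .
\end{equation}

\begin{lemma}\label{lem:intersect}
If $\G$ is $r$-robust and $\Adv$ is $F$-local, then any $t$ closed sets have a common node.
\end{lemma}
\begin{proof}
A node in the intersection of at most $t/2$ closed sets has at most $(t/2)F+F<r$ in-neighbors outside that intersection, counting the Byzantine ones. Such an intersection is therefore not $r$-reachable. We now use induction on the number $j\le t$ of sets. For $j\ge2$, split them into two nonempty groups of at most $t/2$ sets. The intersection of each group is nonempty by induction and is not $r$-reachable. By robustness, the two intersections meet.
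\end{proof}

\begin{lemma}\label{lem:rank}
Suppose $\mathcal S\subseteq\Reg$ contains no closed set. Then the regular nodes can be given ranks in $\{0,\dots,N\}$ so that the nodes of rank zero are those outside $\mathcal S$, and each node of $\mathcal S$ has at least $F+1$ regular in-neighbors of smaller rank.
\end{lemma}
\begin{proof}
Give rank zero to $\Reg\setminus\mathcal S$. While the set of unranked nodes is nonempty, it is not closed, so one of its members has $F+1$ ranked in-neighbors. Give that member the next rank.
\end{proof}

\subsection{Convergence to Consensus of States}

Let $M^{(\ell)}[k]$ and $m^{(\ell)}[k]$ be the largest and smallest $\ell$-th components of the regular states, and let $D^{(\ell)}[k]$ be their difference. At most $F$ received values lie outside $[m^{(\ell)}[k],M^{(\ell)}[k]]$, so
\begin{equation}\label{eq:box}
m^{(\ell)}[k]\le\underline b_i^{(\ell)}[k]\le z_i^{(\ell)}[k]\le\overline b_i^{(\ell)}[k]\le M^{(\ell)}[k].
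\end{equation}

\begin{proposition}[Consensus]\label{prop:cons}
Suppose Assumptions~\ref{as:net} and~\ref{as:step} hold and the regular agents follow Algorithm~\ref{alg}. Then their auxiliary points converge to a common limit $\y[\infty]$ in the smallest box containing their initial values. Moreover, let $\Gamma[k]>0$ be a nondecreasing sequence with $\|\bg_i[k]\|\le\Gamma[k]$ for all $v_i\in\Reg$ and all $k$. Then $D^{(\ell)}[k]/\Gamma[k]\to0$ for every $\ell$.
\end{proposition}
\begin{proof}
Fix $k$ and a coordinate, and omit the superscript. Put $E_s=\sum_{j=k}^{k+s-1}\eta[j]\Gamma[j]$. By \eqref{eq:box}, the regular values at time $k+s$ lie in $[m[k]-E_s,M[k]+E_s]$.

Consider the regular nodes strictly above $(M[k]+m[k])/2$ at time $k$, and those strictly below it. By Lemma~\ref{lem:intersect}, one of these two sets contains no closed set. By symmetry assume it is the first, and apply Lemma~\ref{lem:rank} to it. With $q=\gamma[k+N]/2$, we claim that for $0\le s\le N$, every node of rank at most $s$ satisfies
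\[
x_i[k+s]\le M[k]+E_s-q^sD[k]/2 .
\]
This holds for $s=0$. If it holds for $s<N$, then the same bound holds for $\underline b_i[k+s]$ at every node of rank at most $s+1$, through its own value or those of $F+1$ regular in-neighbors. Since $z_i\le(1-\gamma/2)\overline b_i+(\gamma/2)\underline b_i$, the claim follows for $s+1$. Taking $s=N$ gives
\[
\frac{D[k+N]}{\Gamma[k+N]}\le(1-a_k)\frac{D[k]}{\Gamma[k]}+2N\eta[k],\qquad a_k=\tfrac12\big(2\log(k+N+3)\big)^{-N}.
\]
Along each residue class modulo $N$ we have $\sum a_k=\infty$ and $\eta[k]/a_k\to0$. Hence $D[k]/\Gamma[k]\to0$.

The auxiliary points follow the same rule with $\gamma=1$ and no gradient. Their coordinate ranges are thus nested and shrink by a factor of at most $1-2^{-N-1}$ every $N$ steps.
\end{proof}

\subsection{The Region To Which The States Converge}

\begin{theorem}[Convergence]\label{thm:conv}
Suppose Assumptions~\ref{as:net} and~\ref{as:step} hold and the regular agents follow Algorithm~\ref{alg}. Consider either of the following cases.
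\begin{enumerate}
\item[(a)] The functions are in $\Fe$ and $\epsilon^2\Lambda<1$. In this case let
\[
\rho^*=\frac{(1+\epsilon)\sqrt\Lambda}{1-\epsilon\sqrt\Lambda}\,\tilde R,\qquad \tilde R=\max_{v_i\in\Reg}\|\x_i^*-\y[\infty]\|.
\]
\item[(b)] The functions are in $\Fc$ and $\Lambda=1$. In this case let
\[
\rho^*=\sup\big\{\|\z-\y[\infty]\|:\ \ip{\bg}{\z-\y[\infty]}\le0\text{ for some }v_i\in\Reg,\ \bg\in\partial f_i(\z)\big\}.
\]
\end{enumerate}
Then, whatever the Byzantine agents do, the execution is successful, $\rho^*$ is finite, $\x^*\in\B(\y[\infty],\rho^*)$, and
\[
\limsup_{k\to\infty}\|\x_i[k]-\y[\infty]\|\le\rho^*\qquad\text{for all }v_i\in\Reg .
\]
\end{theorem}

For the same center, the radius in (b) is at most the convergence radius of \cite{KXS}. Indeed, the proof of \cite[Theorem~4.12]{KXS} shows that $\ip{\bg}{\z-\y[\infty]}>0$ outside their ball.

The proof is in Appendix~\ref{app:conv}. Its main step shows that, in each coordinate, the network approaches the auxiliary point as fast as the fastest member of some closed set. Different coordinates may be governed by different closed sets. Combining them magnifies the squared deviation of the gradients from the radial direction by a factor of at most $\Lambda$.

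\subsection{Optimality Among Safe Filters}

In the \emph{echo attack}, each Byzantine agent reports to each regular out-neighbor that neighbor's own current state. Its other messages are arbitrary. The case $\Adv=\emptyset$ is included.

\begin{theorem}[Converse]\label{thm:converse}
Fix any network, any set $\Adv$, and $\epsilon\in(0,1)$. Let $H$ be a bounded set with nonempty interior. In each of the following cases there are regular functions of the stated type:
\begin{enumerate}
\item[(a)] quadratics in $\Fe$, if $H=[-1,1]^d$ and $\epsilon^2\Lambda\ge1$;
\item[(b)] smooth functions in $\Fc$, if $H=[-1,1]^d$ and $\Lambda>1$;
\item[(c)] quadratics in $\Fe$, if $H$ is arbitrary and $\epsilon^2\Lambda\ge120$;
\end{enumerate}
such that no execution of \eqref{eq:dyn} under the echo attack is successful. This holds for every filter that preserves $H$, all initial states, and all positive step-sizes with $\eta[k]\to0$ and $\sum_k\eta[k]=\infty$.
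\end{theorem}

Thus, on any network satisfying Assumption~\ref{as:net}, if some box-safe filter always succeeds on $\Fe$ (or on $\Fc$), then so does Algorithm~\ref{alg}.

The proof rests on two results. The first, proved in Appendix~\ref{app:blind}, exploits the fact that a safe filter lets each closed set dictate the velocity of the network along certain directions. If the closed sets overlap little, they can jointly dictate the gradient flow of a function that has no minimizer.

\begin{proposition}\label{prop:blind}
For every bounded $H$ with nonempty interior there are vectors $\bu_1,\dots,\bu_{2d}$ with the following property. Let $\Q_1,\dots,\Q_{2d}$ be closed sets, and let $P_i$ be the orthogonal projection onto $\mathrm{span}\{\bu_j:v_i\in\Q_j\}$. Suppose a unit vector $\be$ satisfies $\|P_i\be\|\le\epsilon<1$ for all $v_i\in\Reg$. Then the conclusion of Theorem~\ref{thm:converse} holds for some quadratics in $\Fe$, and also for some smooth functions in $\Fc$. For $H=[-1,1]^d$, the $\bu_j$ can be taken to be the coordinate vectors and their negatives.
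\end{proposition}

The second result, proved in Appendix~\ref{app:sparse}, supplies $\be$ when the $\bu_j$ are arbitrary.

\begin{lemma}\label{lem:sparse}
Given $2d$ vectors in $\R^d$ and an integer $n\ge1$, there is a unit vector whose projection onto the span of any $n$ or fewer of them has squared norm at most $40n/d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $\Q_\ell$ and $\lambda_\ell$ attaining the maximum in Definition~\ref{def:pack}. For the cube, pair the $\ell$-th coordinate vector and its negative with $\Q_\ell$, and let $e^{(\ell)}=\sqrt{\lambda_\ell/\Lambda}$. Then $\|\be\|=1$, and \eqref{eq:pack} gives $\|P_i\be\|^2\le1/\Lambda$. Proposition~\ref{prop:blind} yields (a). Applied with $\Lambda^{-1/2}$ in place of $\epsilon$, it yields (b).

For (c), note that $\sum_\ell\lfloor3d\lambda_\ell/\Lambda\rfloor\ge2d$. We can therefore pair each $\bu_j$ with one of the sets so that $\Q_\ell$ receives at most $3d\lambda_\ell/\Lambda$ vectors. By \eqref{eq:pack}, each $P_i$ projects onto the span of at most $n=\lfloor3d/\Lambda\rfloor$ vectors. Lemma~\ref{lem:sparse} gives a unit vector with $\|P_i\be\|^2\le120/\Lambda\le\epsilon^2$ for all $v_i\in\Reg$, and Proposition~\ref{prop:blind} applies.
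\end{proof}

\subsection{The Required Network Robustness}

\begin{theorem}\label{thm:graph}
Let $r\ge2F+1$, and let $t$ be as in \eqref{eq:t}.
\begin{enumerate}
\item[(a)] If $\G$ is $r$-robust and $\Adv$ is $F$-local, then $\Lambda\le\max\{1,d/t\}$ and $\Lambda\le N^{1/t}$.
\item[(b)] For every integer $m\ge t$ there is an undirected $r$-robust graph with at most $F(8m/t)^t$ nodes, exactly $F$ of them Byzantine, that has $m$ closed sets with no node in more than $t$ of them. In particular, $\Lambda\ge\min\{m,d\}/t$. Deleting the Byzantine nodes leaves an $(r-F)$-robust graph with the same closed sets.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:graph}. We say that a filter \emph{solves} a function class on a family of networks if, with the step-sizes of Assumption~\ref{as:step}, all its executions are successful for all such functions, all such networks and all $F$-local adversaries.

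\begin{corollary}\label{cor:main}
Let $r\ge2F+1$, and let $t$ be as in \eqref{eq:t}.
\begin{enumerate}
\item[(a)] Some box-safe filter solves $\Fe$ on all $r$-robust networks if and only if $\epsilon^2d<t$. For $d>t$, this condition is
\[
\kappa<\frac{\sqrt d+\sqrt t}{\sqrt d-\sqrt t}.
\]
\item[(b)] Some safe filter solves $\Fc$ on all $r$-robust networks if and only if $r\ge(\lceil d/2\rceil+1)F+1$.
\item[(c)] Fix $\kappa>1$ and let $N\ge\max\{2,F^2\}$. The least $r\ge2F+1$ for which some safe filter solves $\Fe$ on all $r$-robust networks with at most $N$ nodes is $\Theta(F\min\{d,\log N\})$, with constants depending only on $\kappa$. In every dimension, $r\ge(2+\frac\kappa8\log N)F$ suffices.
\end{enumerate}
Algorithm~\ref{alg} attains all three upper bounds.
\end{corollary}
\begin{proof}
(a) If $\epsilon^2d<t$, then $\epsilon^2\Lambda<1$ by Theorem~\ref{thm:graph}(a), and Theorem~\ref{thm:conv} applies. Otherwise $d>t$, and we apply Theorem~\ref{thm:converse}(a) to the graph of Theorem~\ref{thm:graph}(b) with $m=d$.

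(b) The condition is equivalent to $t\ge d$, which gives $\Lambda=1$. If $t<d$, take the graph with $m=2d$ and use its $2d$ closed sets in Proposition~\ref{prop:blind}. Each $P_i$ has rank at most $t<d$. A unit vector outside their finitely many ranges satisfies $\max_i\|P_i\be\|<1$, as required.

(c) By Theorems~\ref{thm:conv} and~\ref{thm:graph}(a), it suffices that $t\ge d$ or $t>\log N/(2\log(1/\epsilon))$. Since $\log(1/\epsilon)>2/\kappa$ and $t\ge2r/F-4$, the stated explicit bound implies the second condition. Conversely, let $K=\lceil120/\epsilon^2\rceil$ and suppose
\[
t\le\min\Big\{\frac dK,\ \frac{\log N}{2\log(8K)}\Big\}.
\]
The graph with $m=Kt$ has $\Lambda\ge K$ and at most $F(8K)^t\le F\sqrt N\le N$ nodes. Theorem~\ref{thm:converse}(c) rules out every safe filter on it.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Scope of the Limitation}
Safety expresses the requirement that the influence of $F$ neighbors cannot accumulate without bound. Consider a time-invariant, memoryless filter that commutes with translations. Start from a ball and generate points by applying the filter repeatedly, with up to $F$ arbitrary neighbor states in each application. The filter is safe exactly when, for some ball, the generated set is bounded, since that set can then serve as $H$.

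Some restriction on the filter is needed for a converse. The unsafe rule $\z_i[k]=\y_i[k]$ gives consensus and boundedness, but only by erasing every gradient step. Algorithm~\ref{alg} does not erase them. If the $\ell$-th components of all regular subgradients exceed $c>0$, then by \eqref{eq:box}, $M^{(\ell)}$ decreases by at least $c\,\eta[k]$, wherever the auxiliary point is. Theorem~\ref{thm:converse} makes no claim about filters that are not safe, or about methods that add a projection or a regularizer to \eqref{eq:dyn}.

\subsection{Redundancy and Guarantees Trade-off}
Linear growth of robustness with $d$ is unavoidable for safe filters only if the guarantee must cover networks of exponential size. Theorem~\ref{thm:graph}(a) shows that a network with $\Lambda\ge2$ has at least $2^t$ nodes. When $r/F$ is constant, on the other hand, the obstruction already appears in undirected networks with $Fd^{O(1)}$ nodes and at condition number $1+O(d^{-1/2})$. By the last sentence of Theorem~\ref{thm:graph}(b), it appears even if every agent is regular.

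\subsection{Time Complexity}
An iteration of Algorithm~\ref{alg} needs four order statistics per coordinate. With linear-time selection, it costs $O(d\,|\mathcal N_i^{\rm in}|)$ operations, and each message has $2d$ entries. The agents need to know $F$ and the common sequences $\eta$ and $\gamma$, but not $N$, $\Lambda$, $\kappa$ or the topology.

\section{Conclusion and Future Work}\label{sec:concl}

We showed that one packing number decides, on each $(2F+1)$-robust network, which condition numbers a box-safe filter can handle. A single filter of linear cost attains this threshold, and no safe filter improves the threshold on $\epsilon^2\Lambda$ by more than a constant factor.

Our guarantees are asymptotic, and the proofs do not give a useful convergence rate. We also do not claim that the radius $\rho^*$ is optimal. As in \cite{KXS}, it depends on the auxiliary point, whose distance from the local minimizers may grow with $d$. Finding rates, optimal radii and the best constant in Theorem~\ref{thm:converse}(c) remains open.

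\appendix

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Translate so that $\y[\infty]=\0$. Let $X^{(\ell)}[k]$ be whichever of $M^{(\ell)}[k]$ and $m^{(\ell)}[k]$ has the larger absolute value. By \eqref{eq:box}, $\|\x_i[k]\|$ and $\|\z_i[k]\|$ are at most $\|\X[k]\|$ for all regular agents.

In case (a), rescale the functions and $c_1$ so that $\mu=1-\epsilon$ and $L=1+\epsilon$, and set
\[
\Gamma[k]=1+2\Big(\tilde R+\max_{s\le k}\|\X[s]\|\Big).
\]
In case (b), let $\Gamma[k]$ be a constant that is at least one and bounds all subgradients. In both cases $\Gamma$ satisfies the hypothesis of Proposition~\ref{prop:cons}, and
\begin{equation}\label{eq:slow}
|X^{(\ell)}[k+1]|\le|X^{(\ell)}[k]|+\eta[k]\Gamma[k],\qquad \Gamma[k+1]\le\big(1+2\sqrt d\,\eta[k]\big)\Gamma[k].
\end{equation}

\begin{lemma}\label{lem:window}
Fix an integer $T\ge1$ and let $P=T+N$. Write $\X,\eta,\Gamma$ for the values at time $k$, and let $\bar\bg_i=\frac1T\sum_{s=k}^{k+T-1}\bg_i[s]$. For all large $k$ there are closed sets $\Q_1,\dots,\Q_d$ such that
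\begin{equation}\label{eq:window}
\|\X[k+P]\|^2\le\|\X\|^2-2T\eta\,\Psi+3N\sqrt d\,\eta\Gamma\|\X\|+o(\eta\Gamma^2),
\qquad
\Psi:=\sum_{\ell=1}^d\max_{v_i\in\Q_\ell}X^{(\ell)}\bar g_i^{(\ell)}.
\end{equation}
Here and below, asymptotic notation refers to $k\to\infty$ with $T$ and the network fixed.
\end{lemma}
\begin{proof}
For $k\le s\le k+P$ we have $\eta[s]=(1+o(1))\eta$ and, by \eqref{eq:slow}, $\Gamma[s]=(1+o(1))\Gamma$. By Proposition~\ref{prop:cons} and \eqref{eq:box}, there is $\omega=o(1)$ such that, throughout this window, all regular $\x_i[s]$ and $\z_i[s]$ are within $\omega\Gamma$ of $\X$, and all regular $\y_i[s]$ are within $\omega\Gamma$ of $\0$. Fix a coordinate $\ell$ and omit the superscript.

Suppose first that $|X|\le2\omega\Gamma$. Then \eqref{eq:slow} gives $X[k+P]^2\le X^2+o(\eta\Gamma^2)$. Also $T\eta X\bar g_i=o(\eta\Gamma^2)$ for every $i$, so we may take $\Q_\ell=\Reg$.

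Suppose next that $X>2\omega\Gamma$. Throughout the window, the regular values are then positive and exceed all regular auxiliary values. Hence $X[s]=M[s]$, $p_i[s]=\underline b_i[s]$, and
\[
z_i[s]=(1-\gamma[s]/2)\,\underline b_i[s]+(\gamma[s]/2)\,\overline b_i[s].
\]
Since $\overline b_i[s]\le X+O(\eta\Gamma)$ and $\gamma[s]\to0$, for any number $b=O(\eta\Gamma)$ we have
\begin{equation}\label{eq:step}
\underline b_i[s]\le X+b\quad\Longrightarrow\quad x_i[s+1]\le X+b-\eta\,g_i[s]+o(\eta\Gamma).
\end{equation}
Let $\Q_\ell$ minimize $\max_{v_i\in\Q}\bar g_i$ over closed sets $\Q$, and call the minimum $\theta$. The set $\{v_i\in\Reg:\bar g_i<\theta\}$ contains no closed set, so Lemma~\ref{lem:rank} applies to it. Use \eqref{eq:step} $T$ times, together with $\underline b_i[s]\le x_i[s]$. This shows that every node of rank zero satisfies
\[
x_i[k+T]\le X-T\eta\theta+o(\eta\Gamma).
\]
An upper bound on the values of all nodes of rank at most $s$ also bounds $\underline b_i$ at all nodes of rank at most $s+1$. By \eqref{eq:step} and induction on $s\le N$, every node of rank at most $s$ therefore satisfies
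\[
x_i[k+T+s]\le X-T\eta\theta+s\eta\Gamma+o(\eta\Gamma).
\]
Thus $0<X[k+P]\le X-T\eta\theta+(N+o(1))\eta\Gamma$. Squaring gives, for large $k$,
\[
X[k+P]^2\le X^2-2T\eta\max_{v_i\in\Q_\ell}X\bar g_i+3N\eta\Gamma|X|+o(\eta\Gamma^2).
\]
The case $X<-2\omega\Gamma$ follows by reflecting the coordinate. Summing over $\ell$ and using $\sum_\ell|X^{(\ell)}|\le\sqrt d\,\|\X\|$ proves the lemma.
\end{proof}

We will show, in both cases of the theorem, that $\Gamma$ is bounded and that for each $\rho>\rho^*$ there are $T$ and $c'>0$ such that
\begin{equation}\label{eq:descent}
\|\X[k]\|\ge\rho\quad\Longrightarrow\quad\|\X[k+P]\|^2\le\|\X[k]\|^2-c'\eta[k]\qquad\text{for all large }k.
\end{equation}
This gives consensus by Proposition~\ref{prop:cons}. It also gives the bound on the states. Indeed, $\sum\eta[k]$ diverges along each residue class modulo $P$, so $\|\X[k]\|<\rho$ infinitely often in each class. By \eqref{eq:slow}, the norm increases by at most $o(1)$ in $P$ steps, and by \eqref{eq:descent} it does not increase when it is at least $\rho$. Hence $\limsup\|\X[k]\|\le\rho$.

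\paragraph{Case (a).}
The function $f_i(\x)-\frac12\|\x\|^2$ becomes convex on adding $\frac\epsilon2\|\x\|^2$ and concave on subtracting it, so its gradient is $\epsilon$-Lipschitz. Also $\|\nabla f_i(\0)\|\le(1+\epsilon)\tilde R$ and $\bar\bg_i=\nabla f_i(\X)+o(\Gamma)$. Therefore
\[
B:=\max_{v_i\in\Reg}\|\bar\bg_i-\X\|\le\epsilon\|\X\|+(1+\epsilon)\tilde R+o(\Gamma).
\]
Let $\beta_\ell=\min_{v_i\in\Q_\ell}|\bar g_i^{(\ell)}-X^{(\ell)}|$. Every regular $v_i$ satisfies $\sum_{\ell:v_i\in\Q_\ell}\beta_\ell^2\le B^2$, so $\sum_\ell\beta_\ell^2\le\Lambda B^2$ by Definition~\ref{def:pack}. Put $a=1-\epsilon\sqrt\Lambda>0$. The Cauchy--Schwarz inequality and $\|\X\|\le\Gamma$ give
\[
\Psi\ge\|\X\|^2-\sum_\ell|X^{(\ell)}|\beta_\ell\ge\|\X\|^2-\sqrt\Lambda\,B\|\X\|\ge a\|\X\|(\|\X\|-\rho^*)-o(\Gamma^2).
\]
Substituting into \eqref{eq:window},
\begin{equation}\label{eq:a}
\|\X[k+P]\|^2\le\|\X\|^2-\eta\|\X\|\Big(2Ta(\|\X\|-\rho^*)-3N\sqrt d\,\Gamma\Big)+o(\eta\Gamma^2).
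\end{equation}

Suppose that $\Gamma$ is unbounded, and fix $T>3N\sqrt d/a$. There are infinitely many $k$ with $\|\X[k+P]\|=\max_{s\le k+P}\|\X[s]\|$. Along these times $\Gamma\to\infty$, and \eqref{eq:slow} gives $\|\X\|=(\frac12+o(1))\Gamma$. Then \eqref{eq:a} implies $\|\X[k+P]\|<\|\X[k]\|$ for large such $k$, a contradiction.

Thus $\Gamma$ is bounded, and \eqref{eq:descent} follows from \eqref{eq:a} by taking $T$ large. Finally, the average of the regular functions is $(1-\epsilon)$-strongly convex and has gradient norm at most $(1+\epsilon)\tilde R$ at $\0$. Hence $\|\x^*\|\le\kappa\tilde R\le\rho^*$.

\paragraph{Case (b).}
If $\bg\in\partial f_i(\z)$ and $\ip\bg\z\le0$, then $f_i(\z)\le f_i(\0)$. A convex function with a nonempty bounded set of minimizers has bounded sublevel sets, so $\rho^*<\infty$. At $\x^*$ there are regular subgradients that sum to zero. One of them has nonpositive inner product with $\x^*$, so $\|\x^*\|\le\rho^*$.

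Fix $\rho>\rho'>\rho^*$. The pairs $(\z,\bg)$ with $\|\z\|=\rho'$ and $\bg\in\partial f_i(\z)$ for some regular $v_i$ form a compact set. Hence there is $c>0$ with $\ip\bg\z\ge c\|\z\|$ for all these pairs. By monotonicity of subgradients along rays, the same inequality holds whenever $\|\z\|\ge\rho'$.

Since $\Lambda=1$, the sets $\Q_1,\dots,\Q_d$ have a common node $v_i$. The points $\z_i[s]$ in the window are within $o(1)$ of $\X$. So if $\|\X\|\ge\rho$, then
\[
\Psi\ge\ip{\bar\bg_i}{\X}\ge c\|\X\|-o(1).
\]
Choosing $T$ with $2Tc>3N\sqrt d\,\Gamma$ in \eqref{eq:window} gives \eqref{eq:descent}. \qed

\section{Proof of Proposition~\ref{prop:blind}}\label{app:blind}

Directly from Definition~\ref{def:safe}, the sets preserved by a filter are closed under translations and arbitrary intersections. Let $\delta(\x)$ be the distance from $\x$ to $\R^d\setminus H$. This function is $1$-Lipschitz, has compact support, and is not identically zero.

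\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] There are points $\ba_1,\dots,\ba_{2d}$ at which $\delta$ is positive and differentiable, and a constant $c>0$, such that the vectors $\bu_j=-\nabla\delta(\ba_j)$ satisfy $\max_j\ip{\bu_j}\bw\ge c\|\bw\|$ for all $\bw$. For the cube, the $\bu_j$ can be the coordinate vectors and their negatives.
\item[(ii)] A filter that preserves $H$ preserves $\{\delta\ge s\}$ for every $s>0$. It also preserves nonempty open sets of arbitrarily small diameter.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Rademacher's theorem, $\delta$ is differentiable almost everywhere. Where it is differentiable and zero, its gradient vanishes. Let $U$ be the set of vectors $-\nabla\delta(\ba)$ at points of differentiability with $\delta(\ba)>0$. Suppose some $\bw\ne\0$ had $\ip\bu\bw\le0$ for all $\bu\in U$. Then $\delta$ would be nondecreasing along almost every line in direction $\bw$. Being continuous with compact support, it would vanish identically. Hence $\0$ is interior to the convex hull of $U$.

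Steinitz's theorem \cite{DGK} states that a point interior to the convex hull of a subset of $\R^d$ is interior to the convex hull of at most $2d$ of its points. Apply it to $U$, repeating points if necessary. For the cube, $\delta(\x)=1-\|\x\|_\infty$ inside $H$, and we take the $\ba_j$ to be $\pm\frac12$ times the coordinate vectors.

(ii) The set $\{\delta\ge s\}=\bigcap_{\|\bw\|<s}(H-\bw)$ is preserved. Any finite subset of the interior $H^\circ$ lies in one of these sets, so $H^\circ$ is preserved too. Let $\Delta$ be its diameter, and let $\bw$ be a difference of two of its points. The set $H^\circ\cap(H^\circ-\bw)$ is preserved, open and nonempty. Any two of its points satisfy $\|\x-\x'\pm\bw\|\le\Delta$, so $\|\x-\x'\|^2\le\Delta^2-\|\bw\|^2$ by the parallelogram law. Now let $\|\bw\|$ approach $\Delta$.
\end{proof}

\begin{lemma}\label{lem:transport}
Consider the echo attack. Let $\Q$ be a closed set of nodes, $Z$ a preserved set, and $K\subseteq\R^d$ a convex set. For times $k_1<k_2$, put $\sigma_k=\sum_{s=k}^{k_2-1}\eta[s]$. Suppose that every $v_i\in\Q$ satisfies $\x_i[k_1]+\sigma_{k_1}K\subseteq Z$, and $-\bg_i[k]\in K$ for $k_1\le k<k_2$. Then every $v_i\in\Q$ satisfies $\x_i[k_2]\in Z$, and $\z_i[k]+\sigma_kK\subseteq Z$ for $k_1\le k<k_2$.
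\end{lemma}
\begin{proof}
The set $Z_k=\{\x:\x+\sigma_kK\subseteq Z\}$ is an intersection of translates of $Z$, so it is preserved. Suppose the states of $\Q$ lie in $Z_k$ at time $k$. A node $v_i\in\Q$ receives its own state from its Byzantine in-neighbors, and has at most $F$ regular in-neighbors outside $\Q$. Hence $\z_i[k]\in Z_k$. By convexity, $\eta[k]K+\sigma_{k+1}K=\sigma_kK$, so $\x_i[k+1]\in Z_{k+1}$. The lemma follows by induction, since $Z_{k_2}=Z$.
\end{proof}

\paragraph{The functions.}
Take the $\bu_j$ from Lemma~\ref{lem:geom}. Write $\x_\perp=\x-\ip\be\x\be$, and let $\bw_i$ be the unit vector in the direction of $\be-P_i\be$. The quadratic functions are
\[
f_0(\x)=\tfrac12\|\x_\perp\|^2-\ip\be\x,\qquad f_i(\x)=f_0(\x)+\tfrac12\ip{\bw_i}\x^2 ,
\]
where $f_0$ is held by no agent. The Hessian of $f_i$ is $I+\bw_i\bw_i^T-\be\be^T$. The nonzero eigenvalues of $\bw_i\bw_i^T-\be\be^T$ are $\pm\sin\angle(\bw_i,\be)=\pm\|P_i\be\|$. Thus the $f_i$ are in $\Fe$.

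For the class $\Fc$, let $\beta=2/\sqrt{1-\epsilon^2}$ and use instead
\[
f_0(\x)=\beta\sqrt{1+\|\x_\perp\|^2}-\ip\be\x,\qquad f_i(\x)=f_0(\x)+\beta\sqrt{1+\ip{\bw_i}\x^2}.
\]
These functions are smooth and convex with bounded gradients. Since $\ip{\bw_i}\be\ge2/\beta$, we have $|\ip\be\x|\le\frac\beta2(\|\x_\perp\|+|\ip{\bw_i}\x|)$. Hence $f_i(\x)\ge\frac\beta2(\|\x_\perp\|+|\ip{\bw_i}\x|)$. The right side is a norm, so $f_i$ has a nonempty bounded set of minimizers.

If $v_i\in\Q_j$, then $\bw_i$ is orthogonal to $\bu_j$. Both constructions therefore satisfy, for all $\x$,
\begin{equation}\label{eq:match}
\ip{\bu_j}{\nabla f_i(\x)}=\ip{\bu_j}{\nabla f_0(\x)}\quad\text{for }v_i\in\Q_j,\qquad\qquad \ip\be{\nabla f_0(\x)}=-1 .
\end{equation}

\paragraph{Choice of a limit point.}
Suppose that some execution is successful. All regular state sequences then have the same nonempty compact set of limit points. Let $\bar\x$ maximize $\ip\be\cdot$ on this set, and put $\bv=-\nabla f_0(\bar\x)$, so that $\ip\be\bv=1$. We will find another limit point close to $\bar\x+\tau\bv$ for a small $\tau>0$.

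For large $k$, the regular states lie in a common translate of $H$, and so do the points $\z_i[k]$. These points are thus bounded. Choose $G\ge\|\bv\|$ that bounds all $\|\bg_i[k]\|$, and set $\theta=c/(4+8G)$. Choose $\rho>0$ such that, for all $\|\bw\|\le\rho$ and all $i,j$,
\begin{equation}\label{eq:local}
\|\nabla f_i(\bar\x+\bw)-\nabla f_i(\bar\x)\|\le\theta,\qquad
\big|\delta(\ba_j+\bw)-\delta(\ba_j)+\ip{\bu_j}\bw\big|\le\theta\|\bw\| .
\end{equation}
By Lemma~\ref{lem:geom}(ii), there is a preserved open set $Z$ with $\bar\x\in Z\subseteq\B(\bar\x,\rho)$. Fix $\tau>0$ so small that $\B(\bar\x,2\tau G)\subseteq Z$ and all the numbers
\[
s_j:=\delta(\ba_j)-\tau\ip{\bu_j}\bv-\theta\tau(1+G)
\]
are positive. Take times $k_n\to\infty$ along which the regular states tend to $\bar\x$. Let $k_n'$ be the first time at which $\tau_n:=\sum_{k=k_n}^{k_n'-1}\eta[k]\ge\tau$, so that $\tau_n\to\tau$. After passing to a subsequence, the regular states at times $k_n'$ tend to a limit point $\bar\x+\bw$.

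\paragraph{Locating the new limit point.}
For large $n$, apply Lemma~\ref{lem:transport} on $[k_n,k_n']$ with $\Q=\Reg$, the set $Z$, and $K=\B(\0,G)$. It shows that $\|\bw\|\le\rho$, and that $\z_i[k]\in\B(\bar\x,\rho)$ for $k_n\le k<k_n'$. By \eqref{eq:match}, \eqref{eq:local} and $\|\bu_j\|\le1$, at these times every $v_i\in\Q_j$ has
\[
-\bg_i[k]\in K_j:=\big\{\bp:\ \|\bp\|\le G,\ \ip{\bu_j}\bp\le\ip{\bu_j}\bv+\theta\big\}.
\]
By \eqref{eq:local}, $\delta\ge s_j$ on $\ba_j+\tau K_j$. Since $\delta$ is Lipschitz, the function $\x\mapsto\delta(\ba_j+\x-\bar\x)$ is at least $s_j-o(1)$ on each of the sets $\x_i[k_n]+\tau_nK_j$ as $n\to\infty$. Its positive superlevel sets are preserved. Applying Lemma~\ref{lem:transport} with $\Q_j$ and $K_j$, and letting $n\to\infty$, we obtain $\delta(\ba_j+\bw)\ge s_j$.

Using \eqref{eq:local} once more, we get for every $j$
\[
\ip{\bu_j}{\bw-\tau\bv}\le\theta\|\bw\|+\theta\tau(1+G)\le\theta\|\bw-\tau\bv\|+\theta\tau(1+2G).
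\]
The maximum of the left side over $j$ is at least $c\|\bw-\tau\bv\|$. Since $\theta\le c/2$ and $\theta(1+2G)=c/4$, it follows that $\|\bw-\tau\bv\|\le\tau/2$. Thus $\ip\be\bw\ge\tau/2>0$, which contradicts the choice of $\bar\x$. \qed

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

We use Maurey's sampling argument \cite{Pisier}. Let $\rho^2=40n/d$, and suppose the lemma is false. Then $\rho<1$. Let $V$ be the compact set of unit vectors that lie in the span of at most $n$ of the given vectors. Every unit vector has inner product greater than $\rho$ with some member of $V$. Hence the convex hull of $V$ contains $\B(\0,\rho)$.

Given a unit vector $\y$, write $\rho\y$ as the mean of a random element of $V$. The average of $q=\lfloor4/\rho^2\rfloor$ independent copies has mean squared distance $(1-\rho^2)/q\le\rho^2/4$ from $\rho\y$. So $\y$ is within distance $1/2$ of the span of some $p$ of the given vectors, where $p:=qn\le d/10$. The number of such spans is at most
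\[
\binom{2d}{p}\le(2\mathrm ed/p)^p\le(20\mathrm e)^{d/10}<\mathrm e^{0.4d}.
\]

Let $\Pi$ be the projection onto one of these spans, of dimension $p'\le d/10$, and let $\bg$ be a standard Gaussian vector. If $\bg/\|\bg\|$ is within $1/2$ of this span, then $W:=\|\Pi\bg\|^2-3\|\bg-\Pi\bg\|^2\ge0$. The probability of this event is at most
\[
\mathbb E\,\mathrm e^{0.4W}=5^{p'/2}\,(3.4)^{-(d-p')/2}\le5^{0.05d}\,(3.4)^{-0.45d}<\mathrm e^{-0.47d}.
\]
By the union bound, some unit vector is farther than $1/2$ from all the spans, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\paragraph{Part (a).}
Given Lemma~\ref{lem:intersect}, these are standard estimates for fractional matchings in intersecting families (see \cite{Furedi} for background). Take sets and weights satisfying \eqref{eq:pack}. Any $t$ or fewer of the sets have a common node, so their weights sum to at most one. Averaging over such subfamilies gives $\sum_\ell\lambda_\ell\le\max\{1,d/t\}$. Likewise,
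\[
\Big(\sum_\ell\lambda_\ell\Big)^t=\sum_{\ell_1,\dots,\ell_t}\lambda_{\ell_1}\cdots\lambda_{\ell_t}
\le\sum_{v_i\in\Reg}\Big(\sum_{\ell:\,v_i\in\Q_\ell}\lambda_\ell\Big)^t\le N .
\]

\paragraph{Part (b): construction.}
Let $h=t/2\ge1$, so that $r-F\le(h+1)F$. A \emph{type} is a subset $S\subseteq\{1,\dots,m\}$ with $|S|\le t$. For each type, create a clique of $r(h+1)$ regular nodes, numbered from zero. Call the nodes numbered $0,\dots,r-1$ the \emph{ports} of the type.

For each type $S$ and each $a\in S$, join node $n$ of type $S$ to the $F$ ports $n+1,\dots,n+F\pmod r$ of type $S\setminus\{a\}$. Each port of $S\setminus\{a\}$ then has exactly $(h+1)F$ neighbors of type $S$. Finally, add $F$ Byzantine nodes, each adjacent to all regular nodes.

Let $\Q_a$ consist of the nodes whose type contains $a$. If a node of $\Q_a$ has type $S$, its only regular neighbors outside $\Q_a$ are its $F$ neighbors of type $S\setminus\{a\}$. So $\Q_1,\dots,\Q_m$ are closed, and each node lies in at most $t$ of them. Giving weight $1/t$ to $\min\{m,d\}$ of these sets proves the bound on $\Lambda$.

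There are at most $(\mathrm em/t)^t$ types, and $r(h+1)\le F(h+1)(h+2)\le F\,6^h$. The number of nodes is thus at most $F+F(\sqrt6\,\mathrm em/t)^t\le F(8m/t)^t$.

\paragraph{Part (b): robustness.}
Suppose that $\mathcal S_1$ and $\mathcal S_2$ are disjoint, nonempty and not $r$-reachable. If one of them meets a type, it misses at most $r-1$ nodes of that type, because the type is a clique. Each type has at least $2r$ nodes, so the two sets cannot meet the same type.

If one of the sets contains a Byzantine node, it misses at most $r-1$ regular nodes and therefore meets every type. In any event each set meets some type. It follows that neither contains a Byzantine node. Hence every node of $\mathcal S_j$ has at most $r-F-1<(h+1)F$ regular neighbors outside $\mathcal S_j$.

Now suppose that $\mathcal S_j$ meets type $S$.
\begin{itemize}
\item If $|S|>h$, each node of this type has $|S|F\ge(h+1)F$ neighbors in the types $S\setminus\{a\}$, $a\in S$. So $\mathcal S_j$ meets one of those types.
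\item If $|S|<t$ and $a\notin S$, then $\mathcal S_j$ contains one of the $r$ ports of type $S$, which has $(h+1)F$ neighbors of type $S\cup\{a\}$. So $\mathcal S_j$ meets that type.
\end{itemize}
By the first property, $\mathcal S_1$ and $\mathcal S_2$ meet types $S_1$ and $S_2$ of size at most $h$. Since $|S_1\cup S_2|\le t$, the second property shows that both meet the type $S_1\cup S_2$, a contradiction. The graph is therefore $r$-robust.

Once the Byzantine nodes are deleted, each node of a set that is not $(r-F)$-reachable again has at most $r-F-1$ neighbors outside the set. The same argument shows that the remaining graph is $(r-F)$-robust. \qed

\end{document}
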